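\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\bU}{\bm U}
\newcommand{\bF}{\bm F}
\newcommand{\bv}{\bm v}
\newcommand{\be}{\bm e}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}

\title{How Much Wind Does a Rolling Bird Need? The Sharp Soaring Threshold, the Cost of a Finite Roll Rate, and Horizontal Controllability in Thin Shear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A soaring bird replaces the energy it loses to drag by repeatedly crossing a layer of wind shear. Eisa and Pokhrel modeled this flight as a point mass with constant lift coefficient in a logistic wind, with the roll rate as the only input. We determine how much wind that system needs when the layer is thin and the roll is fast. First, an exact inequality shows that, under every control, the bird sinks in any horizontal wind field whose values lie in a disc of diameter less than an explicit number $W_*$. Second, let $\delta$ be the layer thickness and $1/\tau$ the largest roll rate. For every glide ratio above $1/\sqrt2$, the minimum wind over all sustained flights is $W_*[1+(1+o(1))\Lambda(\delta,\tau)]$ as $(\delta,\tau)\to0$. The function $\Lambda\asymp\delta^{2/5}+\tau^{2/3}$ is identified exactly, and it has a closed form when the roll rate is the limiting factor. An explicit sampled roll law attains this minimum asymptotically. Third, for a small drag ratio $\varepsilon$, staying aloft and traveling freely have different thresholds. In the wind $(1+k\varepsilon^2)W_*$, every cycle drifts downwind if $k<3/4$. If $k>\frac98(\pi-2)^2$ and $\delta,\tau$ are small enough, rolling alone takes the bird exactly to any horizontal position with its other states restored.
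\end{abstract}

\section{Introduction}

\subsection{The wind requirement of soaring birds}
An albatross climbs from slow air into fast air, turns, descends, and turns again. Each passage through the shear raises its airspeed. If the wind is strong enough, these gains pay for the drag and the bird needs no thrust. This is dynamic soaring (DS). Rayleigh \cite{rayleigh} explained it with two layers of air, and the problem of finding the weakest wind that supports it carries his name.

The problem has mostly been treated by numerical trajectory optimization \cite{sachs,zhao} or by energy estimates for a prescribed maneuver \cite{lissaman}. The closest earlier work is that of Bousquet, Triantafyllou and Slotine \cite{bts}. They analyzed level periodic arcs about an infinitely thin layer, for a large glide ratio. The best arcs in this family are infinitely shallow, and they need the wind
\begin{equation}\label{eq:bts}
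\sqrt2\,3^{3/4}\,\frac{C_D}{C_L^{3/2}}\sqrt{\frac{2mg}{\rho S}} .
\end{equation}
Here $C_L,C_D$ are the lift and drag coefficients, $m$ is the mass, $S$ the wing area and $\rho$ the air density. Their numerical local optima agree with \eqref{eq:bts}. In \cite{bts2} they gave a formal expansion for a layer of finite thickness, assuming an approximately planar trajectory. The shallow-arc picture and its scaling in fifth roots of the thickness are theirs. These analyses do not bound the performance of arbitrary flights, and they let the bank angle change instantly. The cost of rolling is named in \cite{bts} as an omitted effect. The recent transport bound of \cite{gonzalez} concerns a reduced model whose coefficients are fitted to bird data.

\subsection{Motivation: what can be done with the roll rate alone}
Eisa and Pokhrel \cite{ep} argue that DS should need only simple actuation. Following an observation of Sachs \cite{sachs}, they freeze $C_L$, and they take the roll rate as the single input. They set two targets: the bird should be able to go anywhere, and a law computable in real time should perform like an optimal control. They support these with a local controllability analysis along one trajectory and with simulations of an extremum seeking law. Further computational evidence for simple soaring laws appears in \cite{pe,martini,chen}.

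Both targets depend on the amount of wind, and local analysis does not detect this: a glider can be locally steerable while it sinks. Moreover, to prove that a simple law is nearly optimal, one needs a lower bound valid for every control. The formulation of \cite{ep} also raises a question of its own. Once the roll rate is a bounded input, the infinitely fast alternation behind \eqref{eq:bts} cannot be flown. How much additional wind does the bound cost?

\subsection{Contribution and organization of this paper}
Section \ref{sec:model} states the model and the problems. We then prove three results.

Section \ref{sec:energy} gives an exact threshold $W_*$. It is \eqref{eq:bts} with $C_L$ replaced by $(C_L^2+C_D^2)^{1/2}$. Below it no flight can be sustained, whatever the control and the shape of the horizontal wind field (Theorem \ref{thm:sink}).

Section \ref{sec:min} contains the main result, Theorem \ref{thm:main}. For any fixed glide ratio above $1/\sqrt2$, it gives the minimum wind of the roll-controlled system, with its sharp first correction, as the thickness $\delta$ and the roll time $\tau$ tend to zero at arbitrary relative rates. The correction has order $\delta^{2/5}+\tau^{2/3}$. The lower bound assumes no periodicity, planarity or closeness to a reference flight. The upper bound is realized by a law that evaluates a few formulas once per crossing.

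Section \ref{sec:ctrl} concerns large motions at a small drag ratio $\varepsilon$. For thin layers and fast rolls, a relative wind excess of order $\varepsilon^2$ is necessary and sufficient for reaching every horizontal position (Theorem \ref{thm:ctrl}). We locate the constant between $3/4$ and $\frac98(\pi-2)^2\approx1.47$, but we do not determine it.

\section{Problem formulation of roll-controlled dynamic soaring}\label{sec:model}

\subsection{Wind shear and flight dynamics model}
Let $C_L,C_D>0$ be constant, and put
\[
C_R=\sqrt{C_L^2+C_D^2},\qquad \varepsilon=C_D/C_R,\qquad c=C_L/C_R .
\]
We measure speed in units of $V_c=\sqrt{2mg/(\rho SC_R)}$, time in units of $V_c/g$, and length in units of $V_c^2/g$. The wind blows along $\be_2$ with speed
\[
W(z)=\frac{W_0}{1+e^{-z/\delta}}=w(1+\sigma),\qquad w=\frac{W_0}2,\qquad \sigma=\tanh\frac z{2\delta}.
\]
The velocity relative to the air is $\bv=V(\cos\gamma\cos\psi,\cos\gamma\sin\psi,\sin\gamma)$, with $V>0$ and $|\gamma|<\pi/2$. For a roll angle $\phi\in\R/2\pi\mathbb Z$, the aerodynamic force per unit mass is
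\begin{equation}\label{eq:force}
\bF=cV^2(\cos\phi\,\be_\gamma+\sin\phi\,\be_\psi)-\varepsilon V\bv ,
\end{equation}
where $\be_\gamma=(-\sin\gamma\cos\psi,-\sin\gamma\sin\psi,\cos\gamma)$ and $\be_\psi=(-\sin\psi,\cos\psi,0)$. Let $\bU=\bv+w\sigma\be_2$ be the velocity in the inertial frame that moves with the mid-layer wind. The equations of motion are
\begin{equation}\label{eq:sys}
(\dot x,\dot y,\dot z)=\bU+w\be_2,\qquad \dot\bU=\bF-\be_3,\qquad \dot\phi=u,\qquad \tau|u|\le1 .
\end{equation}
Written in $(V,\gamma,\psi)$, this is the control-affine system of \cite{ep} with the signs of $y,\psi,\phi$ reversed. We take $\delta>0$ and $\tau\ge0$. The value $\tau=0$ allows any locally integrable $u$. We will use the identities
\begin{equation}\label{eq:id}
|\bF|=|\bv|^2,\qquad \bF\cdot\bv=-\varepsilon|\bF|^{3/2},
\end{equation}
and the mirror symmetry $(x,U_1,\phi)\mapsto(-x,-U_1,-\phi)$.

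\subsection{Minimum wind and controllability problems}
\textbf{Definition 1 (notions of flight).}
\begin{enumerate}[label=D1.\arabic*,leftmargin=*]
\item A \emph{sustained flight} is a solution of \eqref{eq:sys} on $[0,\infty)$ with $\inf z>-\infty$.
\item The \emph{minimum wind} $W_{\min}(\delta,\tau)$ is the infimum of the $W_0\ge0$ that admit a sustained flight.
\item A \emph{cycle} is a solution on an interval of positive length that has the same $(z,\bU,\phi)$ at both ends. Its \emph{displacement} is the change in $(x,y)$. Repeating a cycle gives a sustained flight.
\item The system is \emph{horizontally controllable} if there is a value of $(z,\bU,\phi)$ such that the cycles based at it have every displacement in $\R^2$.
\end{enumerate}
Throughout the paper,
\[
W_*=\sqrt2\,3^{3/4}\varepsilon,\qquad w_*=W_*/2,\qquad P=\sqrt2\,w_*,\qquad V_*=3^{1/4},\qquad W_0=(1+\eta)W_* .
\]

\section{Energy formulation and the exact threshold}\label{sec:energy}
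The energy balance in an inertial frame is standard in DS \cite{sachs,gonzalez}. We add to the energy a multiple of the vertical momentum, which accounts for the need to support the weight. The result is a storage function in the sense of Willems \cite{willems}:
\begin{equation}\label{eq:H}
H=\frac1P\Big(z+\frac{|\bU|^2}2\Big)+\frac{U_3}2\ \ge\ \frac zP-\frac P8 .
\end{equation}
We write $G(\bF)=(|\bF|/\sqrt3)^{3/2}$, so that $\bF\cdot\bv=-PG(\bF)$.

\begin{theorem}\label{thm:sink}
Replace the logistic wind by any horizontal wind field, depending on time and position, with values in a disc of diameter $\lambda W_*$, where $\lambda<1$. Then under every control
\[
z(t)\le PH(0)+\frac{P^2}8-\frac P2\Big[1-\Big(\frac{1+2\lambda^2}3\Big)^{3/2}\Big]t .
\]
The same holds if $(C_L,C_D)$ varies in time within a compact set, provided the units and $\varepsilon$ are those of a pair minimizing $C_D/C_R^{3/2}$.
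\end{theorem}

\begin{proof}
Measure $\bU$ relative to the center of the disc. Then $\bU=\bv+\bm w$ with $\bm w$ horizontal and $|\bm w|\le\lambda w_*$. In both cases $\bF\cdot\bv\le-PG(\bF)$. Hence
\[
\dot H=\frac{\bF\cdot\bU}P+\frac{F_3-1}2\le-G(\bF)+\Big(\frac{\bm w}P+\frac{\be_3}2\Big)\cdot\bF-\frac12 .
\]
The vector in parentheses has length at most $\sqrt3\,\mu/2$, where $\mu^2=(1+2\lambda^2)/3$. With $|\bF|=\sqrt3\,X$ we get $\dot H\le-X^{3/2}+\frac32\mu X-\frac12\le\frac12(\mu^3-1)$. Integrate and use \eqref{eq:H}.
\end{proof}

In particular $W_{\min}\ge W_*$. For the system \eqref{eq:sys} the same computation is an identity:
\begin{equation}\label{eq:balance}
\dot H=-\ell+\eta\,\frac{\sigma F_2}{\sqrt2},\qquad \ell=G(\bF)-\frac{\sigma F_2}{\sqrt2}-\frac{F_3-1}2 .
\end{equation}
We call $\ell$ the \emph{loss}. For $s=\pm1$ put
\[
\bF^s=(0,\sqrt2\,s,1),\qquad B_s(\bF)=G(\bF)-1-\tfrac12\bF^s\cdot(\bF-\bF^s).
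\]
Since $G(\bF^s)=1$ and $\nabla G(\bF^s)=\bF^s/2$, the function $B_s$ is the excess of the strictly convex function $G$ over a tangent plane. We have
\begin{equation}\label{eq:B}
\ell=\frac{1+\sigma}2B_{+1}+\frac{1-\sigma}2B_{-1},\qquad
B_s=\frac14|\bF-\bF^s|^2-\frac18\big(|\bF|-\sqrt3\big)^2+O(|\bF-\bF^s|^3).
\end{equation}
Along a given flight, $s$ denotes the sign of $z$, with $s=1$ at $z=0$.

\begin{lemma}\label{lem:loss}
There is an absolute constant $C$ such that
\begin{equation}\label{eq:coer}
\min\{|\bF-\bF^s|^2,|\bF-\bF^s|^{3/2}\}+|\sigma-s|\le C\ell ,
\end{equation}
and such that every sustained flight with $0\le\eta\le1/C$ satisfies
\begin{equation}\label{eq:mean}
\limsup_{t\to\infty}\frac1t\int_0^t\ell\le\eta(1+C\sqrt\eta).
\end{equation}
\end{lemma}

\begin{proof}
The function $B_s$ has a single, nondegenerate zero and grows like $|\bF|^{3/2}$. So $B_{+1}+B_{-1}$ has a positive lower bound. Now \eqref{eq:coer} follows from $\ell\ge B_s/2$ and $\ell\ge\frac12(1-|\sigma|)(B_{+1}+B_{-1})$. It gives $\sigma F_2/\sqrt2\le1+C\sqrt\ell+C\ell$. As $\eta\sqrt\ell\le\sqrt\eta\,(\eta+\ell)$, we obtain
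\[
\dot H\le-(1-C\sqrt\eta)\,\ell+\eta(1+C\sqrt\eta).
\]
On a sustained flight $H$ is bounded below, and \eqref{eq:mean} follows.
\end{proof}

\section{The minimum wind for finite thickness and finite roll rate}\label{sec:min}

\subsection{Overview of the reduced problem and the main theorem}
In this section $\varepsilon$ is fixed with $\varepsilon^2<2/3$, that is, $C_L/C_D>1/\sqrt2$. Define
\[
a=(\sqrt3-w_*^2)^{1/2}>0,\qquad \bU_*=(a,0,0),\qquad \phi_*=\arccos\frac1{c\sqrt3}\in(0,\pi/2).
\]
We will show that a flight with small loss spends most of its time near $\bU_*$ or its mirror image. It flies arcs banked at $\pm\phi_*$, separated by quick crossings of the layer. Crossings and arcs each have a cost.

At $\bU=\bU_*$ and $\eta=0$, formula \eqref{eq:force} gives the loss
\begin{equation}\label{eq:l0}
\ell_0(\sigma,\phi)=\frac12+3^{-3/4}a^2V-\frac{cV}2\big(\sqrt2\,a\sigma\sin\phi+V\cos\phi\big),\qquad V=\sqrt{a^2+w_*^2\sigma^2}.
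\end{equation}
In particular $\ell_0(s,\phi)=\frac32c^2(1-\cos(\phi-s\phi_*))$. By \eqref{eq:coer}, the only zeros of $\ell_0$ are the two points $(s,s\phi_*)$, and there $\bF=\bF^s$.

\medskip\noindent
\textbf{Definition 2 (reduced problem).}
\begin{enumerate}[label=D2.\arabic*,leftmargin=*]
\item For $\theta,\tau\ge0$, not both zero, the \emph{crossing cost} is
\[
\Gamma(\theta,\tau)=\inf_\varphi\int_\R\ell_0\Big(\tanh\frac t{2\theta},\varphi(t)\Big)dt .
\]
The infimum is over Lipschitz $\varphi:\R\to\R/2\pi\mathbb Z$ with $\tau\operatorname{Lip}\varphi\le1$. For $\theta=0$ the first argument of $\ell_0$ means $\operatorname{sign}t$.
\item The \emph{arc cost}, for a duration $T$ and upward and downward crossing speeds $\alpha,\beta$, is
\[
\cA(T,\alpha,\beta)=\frac{AT^2}6+\frac{K(\alpha-\beta)}{\sqrt2}+\frac{3M(\alpha-\beta)^2}{T^2}+\Big(M-\frac{K^2}{4A}\Big)\frac{(\alpha+\beta)^2}{T^2},
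\]
where
\[
A=\frac1{2a^2}+w_*^2,\qquad K=\frac{w_*}2\Big(\frac1{a^2}+\sqrt3\Big),\qquad M=\frac38+\frac{w_*^2}{8a^2}.
\]
\item The \emph{reduced minimum} is
\[
\Lambda(\delta,\tau)=\inf_{T,\alpha,\beta>0}\Big\{\cA(T,\alpha,\beta)+\frac{\Gamma(\delta/\alpha,\tau)+\Gamma(\delta/\beta,\tau)}{2T}\Big\}.
\]
\end{enumerate}
The function $\Gamma$ is homogeneous of degree one. Replacing $(T,\alpha,\beta)$ by $(hT,h^2\alpha,h^2\beta)$ therefore gives
\begin{equation}\label{eq:hom}
\Lambda(h^5\delta,h^3\tau)=h^2\Lambda(\delta,\tau).
\end{equation}

\begin{theorem}\label{thm:main}
Let $0<\varepsilon^2<2/3$. As $(\delta,\tau)\to(0,0)$ in any manner,
\[
W_{\min}(\delta,\tau)=W_*\big[1+(1+o(1))\Lambda(\delta,\tau)\big].
\]
The same formula holds if only repeated cycles are admitted as sustained flights. The ratio of $\Lambda(\delta,\tau)$ to $\delta^{2/5}+\tau^{2/3}$ lies between two positive constants that depend only on $\varepsilon$.
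\end{theorem}

We need three elementary lemmas, which are proved in Appendix \ref{app}. Put
\[
I=\int_\R\min_\phi\ell_0\big(\tanh(t/2),\phi\big)\,dt,\qquad J=3c^2(\phi_*-\sin\phi_*).
\]

\begin{lemma}[crossings]\label{lem:cross}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The integral of $\min_\sigma\ell_0(\sigma,\phi)$ over either arc of the circle joining $-\phi_*$ to $\phi_*$ is at least $J$.
\item $\max\{I\theta,J\tau\}\le\Gamma(\theta,\tau)\le C(\theta+\tau)$, with equality on the left if $\theta\tau=0$.
\item The infimum in D2.1 is unchanged if we require that $\tau\operatorname{Lip}\varphi<1$ and that $\varphi(\pm t)=\pm\phi_*$ for all large $t$.
\end{enumerate}
\end{lemma}

Write $\bU=(a+\xi,q,p)$ and $f=F_3-1$, so that $\dot z=p$ and $\dot p=f$.

\begin{lemma}[local expansion]\label{lem:exp}
The quadratic form
\[
\cQ(\xi,q,f)=a^2\xi^2-a\xi\Big(2w_*q+\frac{\sqrt3}2f\Big)+Aq^2+Kqf+Mf^2
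\]
is positive definite. If $|\xi|+|q|+|\phi-s\phi_*|\le\varrho$ and $|p|+|\eta|+|\sigma-s|\le\varrho^2$, then as $\varrho\to0$,
\begin{align}
f&=\frac2{\sqrt3}(a\xi-w_*sq)-s(\phi-s\phi_*)\tan\phi_*+O(\varrho^2),\label{eq:f}\\
B_s(\bF)&=\cQ(\xi,sq,f)+O(\varrho^3).\label{eq:Q}
\end{align}
\end{lemma}

\begin{lemma}[arcs]\label{lem:arc}
Let $s=\pm1$ and $\alpha,\beta\ge0$, and put $p_{+1}=\alpha$, $p_{-1}=-\beta$. Suppose that $Q'=\sqrt2\,s$ on $[0,T]$, and that $Z\in H^2(0,T)$ satisfies $Z(0)=Z(T)=0$, $Z'(0)=p_s$, $Z'(T)=p_{-s}$. Then for every constant $\Xi$,
\[
\int_0^T\cQ(\Xi,sQ,Z'')\ge T\cA(T,\alpha,\beta)+Ta^2\Xi^2-a\Xi\Big[\frac{w_*}{\sqrt2}Q^2+\frac{\sqrt3}2Z'\Big]_0^T .
\]
Equality holds when $Z$ is a polynomial of degree at most three and $Q$ has mean $\bar Q=K(\alpha+\beta)/(2AT)$. Moreover $\cA\ge C^{-1}\big(T^2+(\alpha+\beta)^2/T^2\big)$.
\end{lemma}

In the next two subsections $h\to0$ along a sequence, and
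\begin{equation}\label{eq:scale}
\delta=h^5d_h,\qquad\tau=h^3r_h,\qquad(d_h,r_h)\to(d,r)\ne(0,0).
\end{equation}
There $t$ denotes the \emph{slow time}, which is the original time divided by $h$, and a prime denotes $d/dt$. Thus
\[
z'=hp,\qquad \bU'=h(\bF-\be_3),\qquad r_h|\phi'|\le h^{-2}.
\]

\subsection{A lower bound for every control}
We view a flight as a mixture of the two phases $s=\pm1$. The way we count transitions comes from the theory of phase transitions \cite{mm}. The competition between transition costs and a bulk cost, and its analysis on rescaled windows, follow the ideas of \cite{muller,am}.

\begin{proposition}\label{prop:low}
Assume \eqref{eq:scale}. If sustained flights exist with $\eta/h^2\to\lambda<\infty$, then $\lambda\ge\Lambda(d,r)$.
\end{proposition}

\begin{proof}
Theorem \ref{thm:sink} gives $\eta\ge0$. Fix a large $L$. By \eqref{eq:mean}, each flight contains a window of slow length $L$, which we shift to $[0,L]$, such that
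\begin{equation}\label{eq:win}
h^{-2}\int_0^L\ell\,dt\le(\lambda+o(1))L .
\end{equation}
Constants $C$ below do not depend on $L$, while the symbols $O$ and $o$ may. We pass to subsequences freely.

\emph{Step 1: compactness.}
By \eqref{eq:coer}, $|\bF|\le C(1+\ell)$. Hence $\bU$ varies by $O(h)$ on the window. At some time $\ell\le1$, and $|\bv|^2=|\bF|$. So $|\bU|+|\bF|\le C$ on the whole window for small $h$, and \eqref{eq:coer} becomes $|\bF-\bF^s|^2+|\sigma-s|\le C\ell$. Integrating $\bU'$ gives
\begin{equation}\label{eq:osc}
\bU(t)-\bU(0)=\sqrt2\,h\,\be_2\int_0^ts+O(h^2).
\end{equation}
In the identities $|\bv|^2=|\bF|$ and $\bF\cdot\bU=P(\eta\sigma F_2/\sqrt2-\ell-f/2)$, replace $\bF,\sigma,w$ by $\bF^s,s,w_*$. This gives
\begin{equation}\label{eq:well}
\big||\bU-sw_*\be_2|^2-\sqrt3\big|+|\sqrt2\,sq+p|\le C(\sqrt\ell+h^2).
\end{equation}

Suppose that, along a subsequence, $s$ converges in measure to a constant $s_0$ on an interval of length $T$. By \eqref{eq:osc}, on that interval $(\sqrt2s_0q+p)/h=2t+b_h+o(1)$ for some constants $b_h$. By \eqref{eq:win} and \eqref{eq:well}, the integral of its square over $\{s=s_0\}$ is at most $CL$. So $b_h$ is bounded, and in the limit $T^3/3\le CL$. We record this as
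\begin{equation}\label{eq:T}
T\le C_1L^{1/3}.
\end{equation}

Take $L>2C_1L^{1/3}$. Then on each half of the window, both sets $\{s=\pm1\}$ have measure bounded below as $h\to0$. In each of these sets choose a time at which $\ell=O(h^2)$. Since $\bU$ varies by $O(h)$, inequality \eqref{eq:well} at these times gives $\pm\sqrt2q+p=O(h)$ on the whole window. So $q,p=O(h)$, and then $U_1^2=a^2+O(h)$. By mirror symmetry we may assume $\xi=O(h)$.

Also $z$ vanishes in the interior of each half, so $p$ vanishes somewhere. By \eqref{eq:osc}, $p=O(h^2)$, and hence $z=O(h^3)$. Finally, $(z/h^3)''=f/h$ is bounded in $L^2$. Therefore
\[
\xi/h\to\Xi,\quad q/h\to Q\quad\text{uniformly},\qquad z/h^3\to Z\quad\text{in $C^1$ and weakly in $H^2$}.
\]
The limit $\Xi$ is constant by \eqref{eq:osc}. Moreover $\ell=\ell_0(\sigma,\phi)+O(h)$ uniformly.

\emph{Step 2: there are finitely many crossings.}
Put $\chi=\sigma$ if $d>0$. If $d=0$, then $r>0$, and we put $\chi=\sin\phi/\sin\phi_*$. In both cases $\chi'=O(h^{-2})$. By the description of the zeros of $\ell_0$, we have $\chi-s\to0$ in measure, and $\ell\ge C^{-1}$ wherever $|\chi|\le\frac12$. So \eqref{eq:win} bounds the total variation of the truncation of $\chi$ to $[-\frac12,\frac12]$.

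By Helly's theorem, $s$ converges in $L^1$ to a function $s_\infty$ with values $\pm1$ and finitely many jumps $0<t_1<\dots<t_n<L$. By \eqref{eq:T}, the jumps cut the window into intervals of length at most $C_1L^{1/3}$. We have $Q'=\sqrt2s_\infty$ and $s_\infty Z\ge0$. Thus $Z(t_j)=0$, and $Z'(t_j)$ is zero or has the sign of the jump.

\emph{Step 3: the cost of the arcs.}
Let $\mu$ be a weak limit of the measures $h^{-2}\ell\,dt$ on $[0,L]$. Its mass is at most $\lambda L$. The set $\mathcal G=\{\ell\le h^{3/2}\}$ has a complement of measure $O(h^{1/2})$. On $\mathcal G$ we have $|\sigma-s|=O(h^{3/2})$ and $|\bF-\bF^s|=O(h^{3/4})$. By \eqref{eq:force}, also $|\phi-s\phi_*|=O(h^{3/4})$ there. Lemma \ref{lem:exp} and \eqref{eq:B} give
\[
\ell\ge\cQ(\xi,sq,f)-O(h^{9/4})\quad\text{on }\mathcal G .
\]
The functions $h^{-1}\mathbf 1_{\mathcal G}\,(\xi,sq,f)$ converge weakly in $L^2$ to $(\Xi,s_\infty Q,Z'')$. Since $\cQ$ is convex,
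\begin{equation}\label{eq:bulk}
\mu\ge\cQ(\Xi,s_\infty Q,Z'')\,dt .
\end{equation}

\emph{Step 4: the cost of the crossings.}
We claim that
\begin{equation}\label{eq:atom}
\mu(\{t_j\})\ge\Gamma\big(d/|Z'(t_j)|,r\big),
\end{equation}
where the first argument means $0$ if $d=0$, and where $Z'(t_j)\ne0$ if $d>0$.

Let $d=0$. In any neighborhood of $t_j$, the angle $\phi$ travels between points that tend to $-\phi_*$ and to $\phi_*$. So it covers one of the two arcs between them, up to $o(1)$. Also
\[
h^{-2}\ell\ge r_h|\phi'|\,\big(\min_\sigma\ell_0(\sigma,\phi)-O(h)\big)_+ .
\]
Lemma \ref{lem:cross} gives $\mu(\{t_j\})\ge rJ=\Gamma(0,r)$.

Let $d>0$. Choose zeros $t_{j,h}\to t_j$ of $z$, and put $t=t_{j,h}+h^2\vartheta$. The $C^1$ convergence gives $z/\delta\to Z'(t_j)\vartheta/d$, locally uniformly in $\vartheta$. Thus for every $R$,
\[
\mu(\{t_j\})\ge\liminf_{h\to0}\int_{-R}^R\ell_0\Big(\tanh\frac{Z'(t_j)\vartheta}{2d},\phi(t_{j,h}+h^2\vartheta)\Big)d\vartheta .
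\]
If $Z'(t_j)=0$, the right side is at least $R/C$ for all $R$, which is impossible. If $r>0$, the Arzel\`a--Ascoli theorem gives a limiting roll profile $\varphi$ on $\R$ with $r\operatorname{Lip}\varphi\le1$. Letting $R\to\infty$, and reversing $\vartheta$ if $Z'(t_j)<0$, we get \eqref{eq:atom}. If $r=0$, we minimize over $\phi$ pointwise and use Lemma \ref{lem:cross}(ii).

\emph{Step 5: summation.}
By \eqref{eq:bulk} and positive definiteness, $L\Xi^2+\int Q^2+\int(Z'')^2\le CL$. Hence $|\Xi|\le C$. Since $Q$ is $\sqrt2$-Lipschitz, $|Q|\le CL^{1/3}$. The function $Z'$ has a zero in each $(t_j,t_{j+1})$. So \eqref{eq:T} and the Cauchy--Schwarz inequality give $|Z'|\le CL^{2/3}$ on $[t_1,t_n]$.

The bounds \eqref{eq:bulk} and \eqref{eq:atom} concern mutually singular parts of $\mu$, so they add. Apply Lemma \ref{lem:arc} to each $[t_j,t_{j+1}]$, and give this interval half of the atom at each of its ends. The boundary terms telescope to a quantity of size at most $CL^{2/3}$. The remaining terms contribute at least $(t_{j+1}-t_j)\Lambda(d,r)$ by D2.3. If $d=0$, a crossing speed may vanish, and this case follows from the continuity of $\cA$. Therefore
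\[
\lambda L\ge\Lambda(d,r)\big(L-2C_1L^{1/3}\big)-CL^{2/3}.
\]
Divide by $L$ and let $L\to\infty$.
\end{proof}

\subsection{A sampled roll law that attains the bound}

\begin{proposition}\label{prop:up}
Assume \eqref{eq:scale}, and let $\eta=\lambda h^2$ with $\lambda>\Lambda(d,r)$. For small $h$ there is a cycle.
\end{proposition}

\begin{proof}
By D2.3 and Lemma \ref{lem:cross}(iii), we can choose $T,\alpha,\beta,R>0$ and Lipschitz profiles $\varphi_s$, $s=\pm1$, as follows. They satisfy $r\operatorname{Lip}\varphi_s<1$ and $\varphi_s(\pm\vartheta)=\pm s\phi_*$ for $\vartheta\ge R$, and
\[
\lambda_1:=\cA(T,\alpha,\beta)+\frac1{2T}\sum_{s=\pm1}\int_\R\ell_0\Big(\tanh\frac{p_s\vartheta}{2d},\varphi_s(\vartheta)\Big)d\vartheta<\lambda .
\]
Here $p_s$ is as in Lemma \ref{lem:arc}, and we also use its $\bar Q$. An \emph{entry state} for side $s$ is a state
\[
\phi=s\phi_*,\qquad\bU=(a+h\Xi,\,hQ_0,\,h^2p_0),\qquad z=h^5z_0 ,
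\]
where $|\Xi|\le1+\sqrt{2\lambda}/a$ and $(Q_0,p_0,z_0)$ lies in the closed ball of small radius $\kappa$ about
\[
\bm n_s=\big(\bar Q-sT/\sqrt2,\ p_s,\ p_sR\big).
\]
From an entry state the bird follows three rules.
\begin{enumerate}[label=R\arabic*.]
\item Put $Q(t)=Q_0+\sqrt2\,st$, and let $T_0$ be the time at which $Q=\bar Q+sT/\sqrt2$. Let $Z$ be the cubic with $Z(0)=Z(T_0)=0$, $Z'(0)=p_0$ and $Z'(T_0)=p_{-s}$. Fly the linear ramp
\[
\phi(t)=s\phi_*+sh\cot\phi_*\Big[\frac2{\sqrt3}\big(a\Xi-w_*sQ(t)\big)-Z''(t)\Big].
\]
\item At the first time after $T/2$ at which $z=-p_{-s}Rh^5$, reverse the bank. That is, fly $\phi=\varphi_{-s}(\vartheta)$ for $-R\le\vartheta\le R$, where $t=\mathrm{const}+h^2\vartheta$.
\item These rules leave two jumps of size $O(h)$ in $\phi$. Bridge the first linearly on $0\le t\le h^{5/2}$. Bridge the second linearly on an interval of the same length, inserted before the reversal.
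\end{enumerate}
In the original time, the roll rate is $O(1)$ in R1, at most $h^{-3}\operatorname{Lip}\varphi_{-s}$ in R2, and $O(h^{-5/2})$ in R3. So the control is admissible for small $h$.

\emph{Step 1: the motion.}
We have $sZ>0$ on $(0,T_0)$, and $Z$ has nonzero end slopes. On bounded slow times $\bU=\bU_*+O(h)$. Fix a small $\kappa'>0$. Follow R1 up to the first time $t_1$ at which R2 is triggered, or $t=T_0+\kappa'$, or $|p/h^2-Z'|=\kappa'$. On $[0,t_1]$ the function $z/h^3$ is $C^1$-close to $Z$. Hence $sz/h^3\ge C^{-1}\min\{t,t_1-t\}$, and
\begin{equation}\label{eq:tail}
|\sigma-s|\le2\exp\big(-C^{-1}h^{-2}\min\{t,t_1-t\}\big),\qquad\int_0^{t_1}|\sigma-s|\,dt=O(h^2).
\end{equation}
Integrating $\bF=\bF^s+O(h+|\sigma-s|)$ gives $\xi=h\Xi+O(h^2)$ and $q=hQ+O(h^2)$. The force is smooth in $\sigma$. So \eqref{eq:f} and R1 give $f=hZ''+O(h^2+|\sigma-s|)$ outside the bridge. Therefore
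\[
p/h^2=Z'+O(h),\qquad z/h^3=Z+O(h).
\]
It follows that $t_1$ is the trigger time and that $t_1=T_0+O(h)$. The trigger level is crossed transversally, so $t_1$ depends continuously on the entry state.

During the second bridge and the reversal, $\bU$ changes by $O(h^3)$. During the reversal, $z/h^5=p_{-s}\vartheta+o(1)$. So the bird arrives at an entry state for side $-s$, with $(Q_0,p_0,z_0)=\bm n_{-s}+o(1)$, and $\Xi$ has changed by $O(h)$. All estimates are uniform in the entry state. Two such passages define a continuous return map on the entry states for side $+1$ with $|\Xi|\le\frac12+\sqrt{2\lambda}/a$.

\emph{Step 2: the balance.}
During a reversal $\ell=\ell_0(\sigma,\phi)+O(h)$. The bridges contribute $O(h^{5/2})$ to $\int\ell\,dt$. On a ramp, smoothness and \eqref{eq:Q} give
\[
\ell=h^2\cQ(\Xi,sQ,Z'')+\ell_0(\sigma,s\phi_*)+O(h^3+h|\sigma-s|).
\]
The middle term is $O(|\sigma-s|)$. By \eqref{eq:tail} and dominated convergence in $\vartheta$, it supplies the parts $|\vartheta|>R$ of the integrals in $\lambda_1$. The first term is evaluated by the equality case of Lemma \ref{lem:arc}, whose boundary terms cancel over two passages. These evaluations have errors that tend to zero when first $h\to0$ and then $\kappa\to0$. In the same sense $\int\sigma F_2/\sqrt2\,dt\to2T$. So for $\kappa$ small and then $h$ small, \eqref{eq:balance} shows that over one return
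\begin{equation}\label{eq:dH}
\Big|\frac{\Delta H}{2Th^3}-(\lambda-\lambda_1-a^2\Xi^2)\Big|\le\frac{\lambda-\lambda_1}2 .
\end{equation}

\emph{Step 3: an invariant set.}
Replace the coordinate $\Xi$ by
\[
\zeta=\frac{PH-a^2/2}{ah}=\Xi+O(h).
\]
Consider the compact convex set where $0\le\zeta\le\sqrt{2\lambda}/a$ and $|(Q_0,p_0,z_0)-\bm n_{+1}|\le\kappa$. By \eqref{eq:dH}, one return changes $\zeta$ by $O(h^2)$. The change is positive in a fixed neighborhood of $\zeta=0$ and negative in a fixed neighborhood of $\zeta=\sqrt{2\lambda}/a$. Together with Step 1, this shows that the return map sends the set into itself. Every flight that starts there and follows R1--R3 is sustained. Brouwer's fixed point theorem gives a cycle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By Lemmas \ref{lem:cross}(ii) and \ref{lem:arc}, the expression in D2.3 is at least a constant times
\[
T^2+\frac{(\alpha+\beta)^2}{T^2}+\frac\delta{(\alpha+\beta)T}+\frac\tau T .
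\]
By the inequality of arithmetic and geometric means, this is at least a constant times $\delta^{2/5}+\tau^{2/3}$. For the reverse bound take $T=h$ and $\alpha=\beta=h^2$, where $h=\max\{\delta^{1/5},\tau^{1/3}\}$.

Put $\eta_{\min}=W_{\min}/W_*-1$. Propositions \ref{prop:low} and \ref{prop:up} show that
\begin{equation}\label{eq:lim}
\eta_{\min}(h^5d_h,h^3r_h)/h^2\to\Lambda(d,r)
\end{equation}
along every sequence \eqref{eq:scale}, whether or not we restrict to cycles.

This implies that $\Lambda(d_n,r_n)\to\Lambda(d,r)$ whenever $d_n>0$ and $(d_n,r_n)\to(d,r)\neq(0,0)$. Indeed, by \eqref{eq:lim} we can pick $h_n\le1/n$ such that $\eta_{\min}(h_n^5d_n,h_n^3r_n)/h_n^2$ is within $1/n$ of $\Lambda(d_n,r_n)$. We then apply \eqref{eq:lim} to this diagonal sequence.

Every sequence $(\delta,\tau)\to0$ has a subsequence of the form \eqref{eq:scale}, with $h=\max\{\delta^{1/5},\tau^{1/3}\}$. Along it, \eqref{eq:hom} and \eqref{eq:lim} give $\eta_{\min}/\Lambda(\delta,\tau)\to1$.
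\end{proof}

\subsection{Explicit constants and comparison with optimal control computations}

\begin{corollary}\label{cor}
Let $0<\varepsilon^2<2/3$ and $(\delta,\tau)\to0$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta=o(\tau^{5/3})$, then $W_{\min}/W_*-1\sim c_{\rm roll}\,\tau^{2/3}$, where
\[
c_{\rm roll}=\frac32\Big(\frac{A_1J^2}3\Big)^{1/3},\qquad A_1=A\,\frac{16AM-4K^2}{16AM-K^2}.
\]
\item If $\tau=o(\delta^{3/5})$, then $W_{\min}/W_*-1\sim c_{\rm shear}\,\delta^{2/5}$, where
\[
c_{\rm shear}=\inf_{T,\alpha,\beta>0}\Big\{\cA(T,\alpha,\beta)+\frac I{2T}\Big(\frac1\alpha+\frac1\beta\Big)\Big\}.
\]
\end{enumerate}
As $\varepsilon\to0$, we have $c_{\rm roll}\to0.383\ldots$ and $c_{\rm shear}\to5(I_0^2/4608)^{1/5}=1.295\ldots$, where $I_0=2\sqrt6\log(\sqrt2+\sqrt3)-3\log3$.
\end{corollary}

\begin{proof}
By \eqref{eq:lim}, the constants are $\Lambda(0,1)$ and $\Lambda(1,0)$. Lemma \ref{lem:cross}(ii) evaluates $\Gamma$ in both cases. In (i), minimizing $\cA$ first over $\alpha+\beta>|\alpha-\beta|$ and then over $\alpha-\beta$ gives $A_1T^2/6$. It remains to minimize $A_1T^2/6+J/T$.

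As $\varepsilon\to0$, we have $A\to1/(2\sqrt3)$, $K\to0$, $M\to3/8$, $\phi_*\to\arccos(1/\sqrt3)$, and
\[
I\to2\sqrt3\int_0^1\frac{\sqrt3-\sqrt{1+2\sigma^2}}{1-\sigma^2}\,d\sigma=I_0 .
\]
For $K=0$ the minimum in (ii) has $\alpha=\beta$. The minimum of $AT^2/6+4M\alpha^2/T^2+I/(\alpha T)$ is $5(A^2MI^2/144)^{1/5}$.
\end{proof}

The following comparison is an illustration and is not used in any proof. Figures 8 and 9 of the preprint version of \cite{bts} report collocation results for a glide ratio of $20$ attained at $C_L=0.5$, with variable lift and no roll limit. Their units of speed and length are $\sqrt{2mg/(\rho S)}$ and $2m/(\rho S)$. At the minimum-power coefficients $C_L=0.866$ and $C_D=0.05$, our threshold in these units is $0.1995$. Corollary \ref{cor}(ii) with the constant $1.295$ gives the following values, with no fitted parameter.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
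Layer thickness & Wind computed in \cite{bts} & Corollary \ref{cor}(ii)\\\hline
$1/128$ & $0.23$ & $0.235$\\
$1/2048$ & $0.21$ & $0.211$\\\hline
\end{tabular}
\end{center}

\section{Dynamic soaring as a horizontally controllable system}\label{sec:ctrl}
The cycles of Section \ref{sec:min} drift with the mid-layer wind. We now ask how much more wind the bird needs in order to choose its destination.

\begin{theorem}\label{thm:ctrl}
For each $k$ below there is $\varepsilon_0(k)>0$ such that the following holds for $0<\varepsilon<\varepsilon_0(k)$.
\begin{enumerate}[label=(\roman*)]
\item Let $0<k<3/4$ and $W_0\le(1+k\varepsilon^2)W_*$. For all $\delta$ and $\tau$, every cycle has a strictly positive downwind displacement. In particular, the system is not horizontally controllable.
\item Let $k>\frac98(\pi-2)^2$ and $W_0=(1+k\varepsilon^2)W_*$. For all sufficiently small $\delta$ and $\tau$, depending on $k$ and $\varepsilon$, the system is horizontally controllable.
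\end{enumerate}
\end{theorem}

\subsection{The obstruction to flying upwind}
\begin{proof}[Proof of Theorem \ref{thm:ctrl}(i)]
All constants here are absolute. By Theorem \ref{thm:sink} we may assume $\eta\ge0$. From \eqref{eq:id},
\[
\bF^s\cdot\bU=(\bF^s-\bF)\cdot\bv+P\big((1+\eta)|\sigma|-G(\bF)\big).
\]
By \eqref{eq:coer}, the last term has size at most $C\varepsilon(\eta+\sqrt\ell+\ell)$. If $\ell$ exceeds a small fixed number, the first term has size at most $C\ell$, again by \eqref{eq:coer}.

If $\ell$ is below that number, split $\bF-\bF^s$ into its parts perpendicular and parallel to $\bF^s$. By \eqref{eq:B} and $\ell\ge(1-C\ell)B_s$, the perpendicular part has length at most $2\sqrt\ell+C\ell$. The parallel part has length at most $C\sqrt\ell$. Also $|\bv|\le V_*+C\sqrt\ell$ and $|\bF^s\cdot\bv|\le C(\varepsilon+\sqrt\ell)$. So in all cases
\[
|\sqrt2\,U_2+sU_3|=|\bF^s\cdot\bU|\le(2V_*+C\varepsilon)\sqrt\ell+C\ell+C\eta .
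\]
Let $\langle\cdot\rangle$ denote the time average over a cycle. Then $\langle sU_3\rangle=0$, because $sU_3=d|z|/dt$ almost everywhere. By \eqref{eq:mean}, $\langle\sqrt\ell\rangle^2\le\langle\ell\rangle\le k\varepsilon^2(1+C\varepsilon)$. Since $w\ge w_*=\sqrt{3/2}\,V_*\varepsilon$,
\[
\langle\dot y\rangle=w+\langle U_2\rangle\ge V_*\varepsilon\big(\sqrt{3/2}-\sqrt{2k}\big)-C\varepsilon^2>0
\]
for small $\varepsilon$.
\end{proof}

\subsection{Motion planning by level turns}
\begin{proof}[Proof of Theorem \ref{thm:ctrl}(ii)]
We first build a closed figure-eight for a planar switched system. We then realize it, together with its perturbations, by solutions of \eqref{eq:sys}.

\emph{Step 1: the planar system.}
Write $U=U_1+iU_2$, $v_s=U-isw$ and $V_s=|v_s|$. Setting $\sigma=s$, $U_3=0$ and $F_3=1$ in \eqref{eq:force} gives the \emph{level turn} on side $s$ in direction $j=\pm$:
\[
\dot U=X_s^j(U)=\Big(-\varepsilon V_s^2+ij\sqrt{c^2V_s^4-1}\Big)\frac{v_s}{V_s},\qquad\dot x+i\dot y=U+iw .
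\]
For small $\varepsilon$ these fields are smooth near the circle $|U|=V_*$. Along them
\begin{equation}\label{eq:pl}
\frac d{dt}\frac{|U|^2}2=-\varepsilon V_s^3+sw\,\dot U_2 .
\end{equation}
Near $U=V_*$, let $Y=\theta(U)X_+^++(1-\theta(U))X_-^-$ be the convex combination that is real. The weight $\theta$ is smooth and close to $\frac12$. The angle from $X_-^-$ to $X_+^+$ is $\pi-D$, where
\[
D=\arg v_--\arg v_+-\nu(V_+)-\nu(V_-),\qquad\nu(V)=\arcsin\frac{\varepsilon V^2}{\sqrt{V^4-1}} .
\]
So $Y$ has the sign of $D$. The equation $D=0$ is the drag-angle balance of a sailing boat, in keeping with the sail and keel analogy of \cite{bts}.

Use the coordinates $|U|^2=\sqrt3+2\varepsilon E$ and $\arg U=\varepsilon\Psi$, with $(E,\Psi)$ bounded. Put $\bar V^2=|U|^2+w^2$, so that $V_s^2=\bar V^2-2swU_2$. Taylor expansion gives
\[
\arg v_--\arg v_+=2\arcsin\frac{w\cos(\varepsilon\Psi)}{\bar V}+O(\varepsilon^5),\qquad\nu(V_+)+\nu(V_-)=2\nu(\bar V)+O(\varepsilon^5).
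\]
Moreover $\sin\nu(\bar V)=(w_*/\bar V)\,\Phi(\bar V^2)$, where
\[
\Phi(N)=\frac{\sqrt2}{3^{3/4}}\frac{N^{3/2}}{\sqrt{N^2-1}}=1+\frac14(N-\sqrt3)^2+O(|N-\sqrt3|^3).
\]
Consequently
\begin{equation}\label{eq:D}
D=\sqrt6\,\varepsilon^3\big(k-E^2-\Psi^2/2+O(\varepsilon)\big).
\end{equation}
Along $X_s^s$ in this region, $s\dot\Psi$ is positive and of order $1/\varepsilon$, while $\dot E=O(\varepsilon)$ by \eqref{eq:pl}.

\emph{Step 2: reversing course.}
Put $E_1=3(\pi-2)/(2\sqrt2)$. The hypothesis says $E_1^2<k$. Start at $(E,\Psi)=(E_1,0)$. Follow $X_+^+$ until $\arg U=\pi/2$, and then $X_-^+$ until $\arg U=\pi$. The speed stays at $V_*+O(\varepsilon)$, and the duration is $\pi V_*/\sqrt2+O(\varepsilon)$. By \eqref{eq:pl},
\[
\varepsilon\,\Delta E=-\varepsilon\pi V_*^4/\sqrt2+2wV_*+O(\varepsilon^2)=-2\varepsilon E_1+O(\varepsilon^2).
\]
So this half-turn ends at $-U_0$, where $U_0>0$ has $E=-E_1+O(\varepsilon)$. By \eqref{eq:D}, $Y>0$ on the real segment from $U_0$ to the starting point.

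\emph{Step 3: a regular closed loop.}
Start at $U_0$ and perform the following moves.
\begin{enumerate}[label=(\alph*)]
\item Follow $Y$ until $E=0$.
\item Follow $X_+^+$ to a zero of $D$. Follow $Y$, which vanishes there, for a positive rest time.
\item Follow $X_-^-$ to a zero of $D$ with $\Psi<0$, and rest again.
\item Follow $X_+^+$ to the real axis.
\item Follow $Y$ until $E=E_1$.
\item Make the half-turn of Step 2.
\end{enumerate}
Then perform the mirror images of these moves under $U\mapsto-\bar U$. This returns the velocity to $U_0$.

By \eqref{eq:D}, the rest points in (b) and (c) have $\Psi=\pm\sqrt{2k}+O(\varepsilon)$. There
\[
\dot y=\varepsilon V_*\big(\sqrt{3/2}\pm\sqrt{2k}+O(\varepsilon)\big).
\]
These two values have opposite signs, since $k>3/4$. So we can choose the rest times to make the displacement in $y$ zero. The displacement in $x$ is zero by symmetry.

Let $\mathcal E$ map the durations of all the moves to the pair consisting of the displacement and the final velocity. This map is smooth, and it has rank four at the chosen durations. Indeed, the four rest times move only the displacement, along ground velocities that span $\R^2$. The durations of (d) and (e) move the final velocity in independent directions, because $X_+^+$ and $Y$ are independent at their junction.

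Hence $\mathcal E$ maps some closed four-dimensional ball of durations diffeomorphically onto a neighborhood of $(0,U_0)$. By Brouwer's theorem, every continuous map on this ball that is uniformly close enough to $\mathcal E$ also covers a neighborhood of $(0,U_0)$.

We now use the usual chattering approximation. Replace a move along $Y$ of duration $t$ by $n$ pairs of level turns, with durations $\theta t/n$ and $(1-\theta)t/n$, where $\theta$ is evaluated at the start of each pair. Do the same for the mirror images. This is a consistent one-step scheme, so it converges uniformly as $n\to\infty$. Wherever two cyclically consecutive turns lie on the same side, insert a very short turn on the other side. We fix these choices. The result is a finite sequence of level turns on alternating sides. Their durations are positive and continuous on the ball, and the endpoint map is as close to $\mathcal E$ as we wish.

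\emph{Step 4: realization.}
Let $b$ be small, and suppose $\delta\le b^4$ and $\tau\le b^3$. An \emph{exit state} of the turn $(s,j)$ is a state with
\[
z=sb^3,\qquad U_3=-sb,\qquad F_3=1,\qquad j\phi\in(0,\pi/2).
\]
It is determined by its horizontal position and velocity. We show how to fly the turn $(s,j)$ of duration $T$, from an exit state of the preceding turn to an exit state of its own.

For a time $2b^2$, roll at a constant rate to the angle of sign $j$ that would give $F_3=1$ at the initial $\bU$ with $\sigma=s$. The rate is at most $\pi/(2b^2)$, which is admissible. Afterwards
\[
z=sb^3+O(b^4),\qquad\dot z=sb+O(b^2),\qquad\ddot z=O(b^2).
\]
Let $\hat z$ be the quintic on $[0,T]$ that joins these data to $(sb^3,-sb,0)$. As $b\to0$,
\[
\frac{s\hat z}b\to t\Big(1-\frac tT\Big)\Big(1+\frac tT-\frac{t^2}{T^2}\Big)
\]
together with all derivatives. The limit is positive on $(0,T)$ and has nonzero end slopes. So $s\hat z\ge b^3/2$, and along $\hat z$ both $\sigma-s$ and $\dot\sigma$ tend to zero uniformly.

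On a level turn $\partial F_3/\partial\phi\ne0$. So the equation $F_3=1+\ddot{\hat z}$ determines $\phi$ as a smooth function of $(t,U)$ with bounded first derivatives. This choice continues the roll angle continuously and has $u=O(1)$. It produces $z=\hat z$ and ends at an exit state. As $b\to0$, the horizontal motion converges uniformly to the level turn.

Start from the exit state of the last turn that has velocity $U_0$, and concatenate these flights. For small $b$ the endpoint map is continuous and close to $\mathcal E$, so it covers a neighborhood of $(0,U_0)$. Whenever the final velocity is $U_0$, the flight is a cycle. So cycles based at this one state realize all small displacements. By repetition they realize every displacement.
\end{proof}

For scale, at a glide ratio of $20$ the two bounds of Theorem \ref{thm:ctrl} correspond to wind excesses of $0.19\%$ and $0.37\%$; we have not estimated $\varepsilon_0$. By contrast, the circling trajectories computed in \cite{bts} need about $50\%$ more wind than $W_*$ in thin shear. Our figure-eight recovers the energy lost in each large turn over many shallow arcs.

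\section{Conclusions}
For the roll-controlled model of \cite{ep} with glide ratio above $1/\sqrt2$, the minimum wind tends to $W_*$ as the layer becomes thin and the roll becomes fast. Its first correction is $W_*\Lambda(\delta,\tau)$. If the lift coefficient is frozen at its best value, Theorem \ref{thm:sink} shows that varying it cannot lower the limit. The roll rate is the dominant limitation when $\delta\ll\tau^{5/3}$. In all regimes the optimum is attained asymptotically by a linear roll ramp followed by a bank reversal triggered by altitude. For small drag, a relative wind excess of order $\varepsilon^2$ separates staying aloft from reaching every horizontal position.

These results give a precise form, in thin shear, to the view that a soaring bird needs only simple actuation and little computation. Our roll law uses the parameters of the model, so it is not model-free. We have not treated thick layers, the effect of variable lift on the correction $\Lambda$, or the exact constant between the two bounds of Theorem \ref{thm:ctrl}.

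\appendix
\section{Proofs of the elementary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:cross}]
(i) Let $|\phi|\le\phi_*$, so that $c\cos\phi\ge1/\sqrt3$. Since $a\le V\le V_*$, the function $3^{-3/4}a^2V-\frac12cV^2\cos\phi$ is nonincreasing in $V$. So \eqref{eq:l0} is minimized at $\sigma=\operatorname{sign}\phi$. The integral over the upright arc is therefore
\[
2\int_0^{\phi_*}\tfrac32c^2\big(1-\cos(\phi-\phi_*)\big)\,d\phi=J .
\]
We have $J<0.42$, because $\phi_*<\arccos(1/\sqrt3)$. The other arc contains $[\pi/2,3\pi/2]$, where $F_3\le0$. There \eqref{eq:balance} gives
\[
\ell_0\ge\tfrac12+\min_{X\ge0}\big(X^{3/2}-\sqrt{3/2}\,X\big)=\tfrac12-\tfrac{\sqrt6}9 .
\]
So the integral over that arc exceeds $0.7$.

(ii) Let $\varphi$ have finite cost. The integrand is uniformly continuous for $|t|\ge1$, so it tends to zero at infinity. Hence $\varphi(t)\to\pm\phi_*$ as $t\to\pm\infty$. Now $1\ge\tau|\varphi'|$ and (i) give $\Gamma\ge J\tau$. Pointwise minimization gives $\Gamma\ge I\theta$.

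For $\tau=0$, equality is attained by the pointwise minimizer $\varphi=\arctan(\sqrt2a\sigma/V)$. For $\theta=0$, it is attained by $t/\tau$ truncated to $[-\phi_*,\phi_*]$. The truncation of $t/(\theta+\tau)$ gives the upper bound, since $\ell_0(\sigma,s\phi_*)\le C|\sigma-s|$.

(iii) Keep $\varphi$ on $[-R,R]$, join it linearly to $\pm\phi_*$ in unit time, and then hold it constant. For large $R$ this is admissible, and the cost outside $[-R,R]$ tends to zero. Then replace $\varphi(t)$ by $\varphi((1-\kappa)t)$ and let $\kappa\downarrow0$, using dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Put $n=|\bF|-\sqrt3$. By smoothness $\bF-\bF^s=O(\varrho)$. Up to $O(\varrho^2)$,
\[
n=2(a\xi-w_*sq),\qquad\sqrt3\,n=\sqrt2(sF_2-\sqrt2)+f,\qquad aF_1+\sqrt2\,sq=-\frac{w_*}{\sqrt2}f .
\]
The first relation comes from $|\bF|=|\bv|^2$, and the second from expanding $|\bF|$ at $\bF^s$. The third comes from $\bF\cdot\bU=P(\eta\sigma F_2/\sqrt2-\ell-f/2)$. Expanding $F_3=|\bF|(c\cos\phi\cos\gamma-\varepsilon\sin\gamma)$ gives \eqref{eq:f}. By the second relation and \eqref{eq:B},
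\[
B_s=\frac14F_1^2+\frac14n^2-\frac{\sqrt3}4nf+\frac38f^2+O(\varrho^3).
\]
Substituting the first and third relations gives \eqref{eq:Q}. The displayed form is positive definite in $(F_1,n,f)$, and the linear map $(\xi,sq,f)\mapsto(F_1,n,f)$ is invertible. So $\cQ$ is positive definite.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:arc}]
Since $sQ=(Q^2)'/(2\sqrt2)$, the terms containing $\Xi$ integrate to the stated expression. For the others, write
\[
sQ=m_0+\sqrt2\,(t-T/2),\qquad Z''=f_0+f_1(t-T/2)+f^\perp,
\]
with $f^\perp$ orthogonal to affine functions. The boundary conditions give $f_0=-s(\alpha+\beta)/T$ and $f_1=6(\alpha-\beta)/T^2$. The mean of $\cQ(0,sQ,Z'')$ is
\[
Am_0^2+Km_0f_0+Mf_0^2+\frac{T^2}{12}\big(2A+\sqrt2Kf_1+Mf_1^2\big)+\frac MT\int_0^T(f^\perp)^2 .
\]
Its minimum is $\cA$, attained at $f^\perp=0$ and $m_0=-Kf_0/(2A)=s\bar Q$. Since $4AM>K^2$, the same expression is at least $C^{-1}(f_0^2+T^2)$.
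\end{proof}

\begin{thebibliography}{99}
\bibitem{am} G. Alberti and S. M\"uller, \emph{A new approach to variational problems with multiple scales}, Comm. Pure Appl. Math., 54 (2001), pp. 761--825.
\bibitem{bts} G. D. Bousquet, M. S. Triantafyllou, and J.-J. E. Slotine, \emph{Optimal dynamic soaring consists of successive shallow arcs}, J. R. Soc. Interface, 14 (2017), 20170496. Preprint version: \emph{Asymptotic solution to the Rayleigh problem of dynamic soaring}, arXiv:1509.06367.
\bibitem{bts2} G. D. Bousquet, M. S. Triantafyllou, and J.-J. E. Slotine, \emph{Dynamic soaring in finite-thickness wind shears: an asymptotic solution}, AIAA Guidance, Navigation, and Control Conference, 2017.
\bibitem{chen} L. Chen, J. Lu, Y. Yin, J. Huang, Y. Xiang, and H. Liu, \emph{Learning step-level dynamic soaring in shear flow}, arXiv:2604.12413, 2026.
\bibitem{ep} S. A. Eisa and S. Pokhrel, \emph{Analyzing and mimicking the optimized flight physics of soaring birds: a differential geometric control and extremum seeking system approach with real time implementation}, arXiv:2207.08564, 2022.
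\bibitem{gonzalez} L. Gonz\'alez, J. P. Y. Arnould, and S. Bhamla, \emph{Seabird trajectories map onto a reduced optimal-control bound for dynamic soaring}, arXiv:2604.14310, 2026.
\bibitem{lissaman} P. Lissaman, \emph{Wind energy extraction by birds and flight vehicles}, Technical Soaring, 31 (2007), no. 2.
\bibitem{martini} S. Martini, D. Kunwar, and S. A. Eisa, \emph{Universal extremum seeking mechanism for lift variation in soaring birds flight: a new paradigm in computational physics and biology}, arXiv:2605.20232, 2026.
\bibitem{mm} L. Modica and S. Mortola, \emph{Un esempio di $\Gamma$-convergenza}, Boll. Un. Mat. Ital. B (5), 14 (1977), pp. 285--299.
\bibitem{muller} S. M\"uller, \emph{Singular perturbations as a selection criterion for periodic minimizing sequences}, Calc. Var. Partial Differential Equations, 1 (1993), pp. 169--204.
\bibitem{pe} S. Pokhrel and S. A. Eisa, \emph{A novel hypothesis for how albatrosses optimize their flight physics in real-time: an extremum seeking model and control for dynamic soaring}, arXiv:2202.12822, 2022.
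\bibitem{rayleigh} Lord Rayleigh, \emph{The soaring of birds}, Nature, 27 (1883), pp. 534--535.
\bibitem{sachs} G. Sachs, \emph{Minimum shear wind strength required for dynamic soaring of albatrosses}, Ibis, 147 (2005), pp. 1--10.
\bibitem{willems} J. C. Willems, \emph{Dissipative dynamical systems, Part I: General theory}, Arch. Rational Mech. Anal., 45 (1972), pp. 321--351.
\bibitem{zhao} Y. J. Zhao, \emph{Optimal patterns of glider dynamic soaring}, Optimal Control Appl. Methods, 25 (2004), pp. 67--89.
\end{thebibliography}

\end{document}
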